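\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{method}{Method}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\LCP}{\operatorname{LCP}}

\begin{document}

\title{Square-Root Acceleration of the Shifted Modulus-Based Gauss--Seidel
Method for Linear Complementarity Problems:\\ A Sharp Threshold and Optimal
Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed shifted modulus-based Gauss--Seidel method depends on two shift
parameters and on a diagonal matrix, taken here as $\theta$ times the diagonal
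of the coefficient matrix $A$. It is asked whether one choice of the shifts can
reduce the iteration count from order $\cond(A)$ to order $\sqrt{\cond(A)}$ for
all right-hand sides at once. For symmetric positive definite matrices in
red--black order, this is shown to be possible exactly when $\theta>1$. The
customary value $\theta=1$ is therefore the largest one for which no shift
accelerates. For every $\theta>1$, explicit shifts are given for which the
accelerated rate holds from every initial vector, with constants independent of
the dimension and without strict complementarity. The unique parameter triple
that minimizes the worst asymptotic factor over all active sets is also found in
closed form. It is further shown that no one-step contraction estimate, in any
norm, can detect the acceleration.
\end{abstract}

\noindent\textbf{Keywords:} Linear complementarity problems, Modulus-based
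method, Shifted splitting, Optimal parameters, Lyapunov function.

\smallskip
\noindent\textbf{MSC Classification:} 90C33, 65F10, 65K15

\section{Introduction}\label{sec1}

For $A\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the linear
complementarity problem $\LCP(q,A)$ asks for $z,w\in\mathbb{R}^n$ with
\begin{equation}\label{eq:lcp}
w=Az+q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0.
\end{equation}
Discretized obstacle, contact and lubrication problems have this form with a
sparse symmetric positive definite matrix \cite{CPS}. The condition number
$\cond(A)$ grows as the mesh is refined. The usefulness of an iterative method
is then decided by how its iteration count depends on $\cond(A)$.

For consistently ordered linear systems, Young's theory shows that
overrelaxation lowers this count from order $\cond(A)$ to order
$\sqrt{\cond(A)}$ \cite{Young}. Cryer \cite{Cryer} related the asymptotic rate
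of projected SOR for \eqref{eq:lcp} to that of SOR on a principal submatrix. A
square-root rate is also attained by accelerated projected gradient methods
\cite{Nesterov}, and by the modulus method \cite{Bokhoven} in the modified form
of Dong and Jiang \cite{DongJiang}. The latter solves a system with $A$ plus a
multiple of the identity at every step.

Bai \cite{Bai} replaced this solve by a triangular one, which led to the
modulus-based Gauss--Seidel, SOR and AOR methods (MGS, MSOR and MAOR). Many
variants have followed; see the survey \cite{Review}. Some insert the new
iterate into the modulus term \cite{ZhengYin}, and certain modulus-based schemes
coincide with projected ones \cite{Mezzadri,Safeguarded}. Others add momentum
\cite{LiuZhang}. For Bai's iteration itself, Cvetkovi\'c, Hadjidimos and
Kosti\'c \cite{CHK} compared the parameters through nonnegative majorants of the
error recursion. For $H_+$-matrices, they found that the best parameter matrix
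$\Omega\ge D=\operatorname{diag}(A)$ is $\Omega=D$, and that the best MAOR
method is MGS.

Sengar, Kumar and Deepmala \cite{SKD} recently added a shift $\phi_1I-\phi_2L$
to both parts of the Gauss--Seidel splitting, and called the result RSMGS. With
$\Omega=D$, they derived admissible intervals for $(\phi_1,\phi_2)$, tuned the
pair by a grid search, and left its analytical choice open. Two of their test
problems have the same matrix and differ only in $q$. For these two, the search
returns the quite different pairs $(-1,1.75)$ and $(-1,0)$.

This observation suggests the question of the present paper. \emph{How fast can
a single shift pair be for all right-hand sides at once, and can it recover
Young's square-root gain?} The theory of projected SOR does not apply, because
the shift also acts on the negative components of the modulus variable. These
components remain in the iteration after the active set has been found, and
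they can destabilize it. We show that the answer depends on the parameter matrix
$\Omega=\theta D$, with a threshold exactly at the customary value $\theta=1$.

Let $A$ be symmetric positive definite and in red--black order. Let $\sigma$ be
the spectral radius of its Jacobi matrix, and put
$\eps=\sqrt{1-\sigma^2}\sim2/\sqrt{\cond(A)}$. The contributions are as follows.
\begin{enumerate}
\item If $\theta\le1$, then for every such matrix and every shift pair, some
open set of right-hand sides has local convergence factor at least $1-2\eps^2$
(Theorem~\ref{thm:limit}).

\item If $\theta>1$, then explicit shifts give the factor $1-\omega\eps$, where
$\omega>0$ depends only on $\theta$. This holds for every $q$ and every initial
vector, and it comes with a non-asymptotic bound of the same order
(Theorem~\ref{thm:global}). One may take $\theta=4$ and $\omega=1/4$.

\item For fixed $\theta>1$, the best worst-case local factor is
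$1-\min\{1-1/\theta,\,2/\theta\}\,\eps+O(\eps^2)$. For $\eps\le1/4$, the optimal
triple $(\theta,\phi_1,\phi_2)$ is unique and is given in closed form
(Theorems~\ref{thm:local} and~\ref{thm:opt}).

\item For $\theta\ge1$, no shift makes the iteration a contraction with constant
below $1-2\eps^2$ in any norm (Theorem~\ref{thm:norm}). Hence the acceleration
is out of reach of the majorant technique of \cite{Bai,CHK,SKD}.
\end{enumerate}
To our knowledge, no square-root rate valid for all $q$ was known for Bai's
iteration with a triangular splitting.

Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} describes the
iteration. The results are proved in Section~\ref{sec4} and evaluated for a
model problem in Section~\ref{sec5}. Section~\ref{sec6} concludes the paper.

\section{Preliminaries}\label{sec2}

Vector inequalities and absolute values are componentwise. We write
$x_+=\max(x,0)$ and $x_-=\min(x,0)$, so that $x=x_++x_-$ and $x_-\le0$. The
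Euclidean inner product is $\ip{\cdot}{\cdot}$, the Euclidean and spectral norms
are $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. For a positive
semidefinite matrix $R$, we put $\ip{x}{y}_R=x^TRy$ and $\|x\|_R^2=x^TRx$. In
the splitting $A=D-L-U$, the matrix $D$ is diagonal, $L$ is strictly lower
triangular, and $U$ is strictly upper triangular.

\begin{definition}\label{def:rb}
A matrix $A$ is called a \emph{red--black matrix} if
\[
A=d\begin{pmatrix}I&-K\\-K^T&I\end{pmatrix},\qquad d>0,\qquad
0<\sigma:=\|K\|<1,
\]
where $K$ is real and may be rectangular. The first block of indices is called
red and the second black. We put $\eps=\sqrt{1-\sigma^2}$.
\end{definition}

A red--black matrix is symmetric positive definite, and its extreme eigenvalues
are $d(1\pm\sigma)$. Thus $\eps=2\sqrt{\cond(A)}/(\cond(A)+1)$. No sign
condition is imposed on $K$, and $A$ need not be an $H_+$-matrix. Unless stated
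otherwise, $A$ is a red--black matrix from now on. The proofs use only one
result from complementarity theory.

\begin{lemma}[\cite{CPS}]\label{lem:unique}
If $A$ is symmetric positive definite, then $\LCP(q,A)$ has exactly one solution
$(z^*,w^*)$ for each $q\in\mathbb{R}^n$.
\end{lemma}

Given a step $h>0$ and a sequence $v=(v_k)_{k\ge0}$, we write $v'_k=v_{k+1}$ and
$\dot v=\partial v=(v'-v)/h$. The next identities follow by expanding both
sides.

\begin{lemma}\label{lem:rules}
For vector sequences $v$ and $y$,
\begin{gather*}
\partial\ip{v}{y}=\ip{v}{\dot y}+\ip{\dot v}{y'},\\
\ip{v}{\dot v}=\tfrac12\partial\|v\|^2-\tfrac h2\|\dot v\|^2,\qquad
\ip{v'}{\dot v}=\tfrac12\partial\|v\|^2+\tfrac h2\|\dot v\|^2.
\end{gather*}
The same identities hold for $\ip{\cdot}{\cdot}_R$.
\end{lemma}

\section{The Shifted Modulus-Based Gauss--Seidel Iteration Method}\label{sec3}

In the notation of \cite[Method~3.2]{SKD}, we take $M=D-L$, $N=U$,
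$\Omega_1=\phi_1I$, $\Omega_2=\phi_2L$ and $\gamma\Omega_4=\theta D$. The
constant $\gamma$ only rescales the iterates, so we set $\gamma=2$.

\begin{method}[RSMGS \cite{SKD}]\label{meth:rsmgs}
Let $\theta>0$ and $\phi_1,\phi_2\in\mathbb{R}$, with $(1+\theta)d+\phi_1\ne0$.
Given $x^{(0)}\in\mathbb{R}^n$, solve
\begin{equation}\label{eq:rsmgs}
\bigl((1+\theta)D+\phi_1I-(1+\phi_2)L\bigr)x^{(k+1)}
=(U+\phi_1I-\phi_2L)x^{(k)}+(\theta D-A)|x^{(k)}|-2q
\end{equation}
and put $z^{(k+1)}=x^{(k+1)}_+$.
\end{method}

It is convenient to replace the shifts by two numbers $\omega\ne0$ and $r$,
defined by
\begin{equation}\label{eq:param}
\phi_1=\Bigl(\frac2\omega-1-\theta\Bigr)d,\qquad \phi_2=\frac{2r}{\omega}-1.
\end{equation}
Since $x\pm|x|=2x_\pm$, iteration \eqref{eq:rsmgs} becomes
\begin{equation}\label{eq:iter}
\Bigl(I-\frac rdL\Bigr)\bigl(x^{(k+1)}-x^{(k)}\bigr)
=-\omega\Bigl(\frac1d\bigl(Ax^{(k)}_++q\bigr)+\theta x^{(k)}_-\Bigr).
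\end{equation}
By Lemma~\ref{lem:unique}, its only fixed point is $x^*=z^*-w^*/(\theta d)$.

\begin{remark}\label{rem:maor}
If $\phi_1\ne-d$, then $D-L+\phi_1I-\phi_2L=(D-\beta_0L)/\alpha_0$ with
$\alpha_0=d/(d+\phi_1)$ and $\beta_0=(1+\phi_2)\alpha_0$. Thus the results below
also cover Bai's iteration with an AOR splitting and $\Omega=\theta D$. The SOR
splitting corresponds to $\phi_2=0$.
\end{remark}

Suppose that $x^*$ has no zero entry. Let $S$ be the diagonal matrix with
$S_{ii}=1$ if $x_i^*>0$ and $S_{ii}=0$ otherwise. Near $x^*$, one step of
\eqref{eq:iter} multiplies the error by
\[
T_S=I-\omega\Bigl(I-\frac rdL\Bigr)^{-1}\Bigl(\frac1dAS+\theta(I-S)\Bigr).
\]
If $\rho(T_S)<1$, this number is the local asymptotic convergence factor.
Otherwise $x^*$ is not asymptotically stable. Each of the $2^n$ matrices $S$
occurs for an open set of right-hand sides, namely for
$q=-Ax^*_+-\theta d\,x^*_-$ with $x^*$ in the corresponding open orthant.

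\begin{definition}
The \emph{worst-case local factor} of Method~\ref{meth:rsmgs} is
$\rho_{\max}=\max_S\rho(T_S)$, and its \emph{gap} is $g=1-\rho_{\max}$.
\end{definition}

The following instance, with $\omega=1/4$ and $r=2/(1+\eps)$, has a particularly
simple form. Subscripts $1$ and $2$ refer to the red and black blocks.

\begin{method}[Accelerated RSMGS]\label{meth:acc}
Take $\theta=4$, $\phi_1=3d$ and $\phi_2=16/(1+\eps)-1$. That is, with
$z^{(k)}=x_+^{(k)}$ and $w^{(k)}=Az^{(k)}+q$, compute
\begin{align*}
x_1^{(k+1)}&=z_1^{(k)}-\frac{1}{4d}\,w_1^{(k)},\\
x_2^{(k+1)}&=z_2^{(k)}-\frac{1}{4d}\,w_2^{(k)}
+\frac{2}{1+\eps}\,K^T\bigl(x_1^{(k+1)}-x_1^{(k)}\bigr).
\end{align*}
\end{method}

\section{Convergence Analysis}\label{sec4}

We first bound the gap of an arbitrary shift pair. Next we show that the bound
is attained to leading order for $\theta>1$, and we find the optimal parameters.
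We then prove the global estimate, and finally show why contraction arguments
cannot give it.

Split the errors into red and black blocks as
\[
(\tilde a_k,\tilde b_k)=x_+^{(k)}-x_+^*,\qquad
(\tilde u_k,\tilde p_k)=x_-^{(k)}-x_-^*.
\]
Let $s$ denote the operator $(sv)_k=(v_{k+1}-v_k)/\omega$. Subtracting the
fixed-point equation from \eqref{eq:iter} gives
\begin{equation}\label{eq:err}
\begin{aligned}
(s+1)\tilde a+(s+\theta)\tilde u&=K\tilde b,\\
(s+1)\tilde b+(s+\theta)\tilde p&=K^T\bigl[(1+rs)\tilde a+rs\,\tilde u\bigr].
\end{aligned}
\end{equation}
If instead $s$ is a complex number, $(\tilde a,\tilde b)=Sx$ and
$(\tilde u,\tilde p)=(I-S)x$, then \eqref{eq:err} is the eigenvalue equation
$T_Sx=(1+\omega s)x$.

\begin{theorem}\label{thm:limit}
For every red--black matrix and every shift pair, the gap satisfies
\[
g\le\frac{2\eps^2}{1+\theta}\quad\text{if }0<\theta\le1,\qquad
g\le\min\Bigl\{\frac{(\theta-1)\eps+\eps^2}{\theta},\
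\frac{2\eps}{\theta+\eps}\Bigr\}\quad\text{if }\theta>1.
\]
In particular, $\rho_{\max}\ge\sigma^2$ when $\theta=1$.
\end{theorem}

\begin{proof}
Put $\tau=2-r\sigma^2$ and consider three choices of $S$. If $S$ selects the red
indices, then \eqref{eq:err} is block triangular and is singular at $s=-1$ and
$s=-\theta$. If $S=I$, or if $S$ selects the black indices, restrict
\eqref{eq:err} to a pair of singular vectors of $K$ belonging to $\sigma$. The
resulting $2\times2$ determinants are, respectively,
\begin{align*}
P_1(s)&=(s+1)^2-\sigma^2(1+rs)=s^2+\tau s+\eps^2,\\
P_2(s)&=(s+1)(s+\theta)-\sigma^2rs=s^2+(\theta-1+\tau)s+\theta.
\end{align*}
Hence $|1+\omega s|\le1-g$ for $s=-1$, for $s=-\theta$, and for all roots of
$P_1$ and $P_2$.

We may assume that $g>0$. Then $s=-1$ gives $0<\omega<2$, and $s=-\theta$ gives
$\omega\theta\le2-g$. Put $\eta=g/\omega$. Both roots of $P_1$ have real part at
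most $-\eta$, and their product is $\eps^2$. Therefore $\eta\le\eps$, $\tau>0$
and $P_1(-\eta)\ge0$. In summary,
\begin{equation}\label{eq:nec1}
\frac g2\le\eta\le\eps,\qquad 0<\tau\le\eta+\frac{\eps^2}{\eta},\qquad
g\le\frac{2\eta}{\theta+\eta}\le\frac{2\eps}{\theta+\eps}.
\end{equation}
The product of $1+\omega s$ over the two roots of $P_2$ is at most
$(1-\omega\eta)^2$, that is,
\[
1-\omega(\theta-1+\tau)+\omega^2\theta\le(1-\omega\eta)^2.
\]
Equivalently, $\omega(\theta-\eta^2)\le\theta-1+\tau-2\eta$. Multiplying by
$\eta$ and using the bound on $\tau$, we obtain
\begin{equation}\label{eq:nec2}
g\theta+(1-g)\eta^2\le(\theta-1)\eta+\eps^2.
\end{equation}
Drop the nonnegative term $(1-g)\eta^2$. The assertions follow from
$\eta\ge g/2$ if $\theta\le1$, and from $\eta\le\eps$ and the last part of
\eqref{eq:nec1} if $\theta>1$.
\end{proof}

\begin{remark}\label{rem:phi2}
A large triangular shift is necessary for acceleration, whatever the value of
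$\theta$. Suppose that $\eps\to0$ and $g/\eps^2\to\infty$. By \eqref{eq:nec1},
$\eps^2/\eta\to0$ and $\tau\to0$, so $r\to2$. Dividing \eqref{eq:nec2} by $\eta$
gives $\omega\theta\le\theta-1+o(1)$. Together with $\omega\theta\le2$, this
yields $\omega\le2/3+o(1)$, and hence $\phi_2\ge5-o(1)$. In particular, MSOR has
gap $O(\eps^2)$ for every relaxation parameter and every $\theta$.
\end{remark}

For the positive results, we take $\theta>1$, $0<\omega<1$ and Young's value
$r=2/(1+\eps)$. Then $P_1(s)=(s+\eps)^2$. For $S=I$, the iteration is the
optimal SOR method extrapolated by the factor $\omega/r$, as in the AOR method
\cite{Hadjidimos}. Define
\begin{equation}\label{eq:scaled-par}
\lambda=1-\omega\eps,\quad h=\frac{\omega(1-\eps)}{\lambda},\quad
\Theta=\frac{\theta-\eps}{1-\eps},\quad H=\frac{\theta+\eps}{1-\eps},\quad
\chi=\frac{\Theta-1}{H}=\frac{\theta-1}{\theta+\eps},\quad Q=\frac K\sigma.
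\end{equation}
The next lemma divides out the expected decay $\lambda^k$.

\begin{lemma}\label{lem:scale}
Let sequences $\tilde a,\tilde u,\tilde b,\tilde p$ satisfy \eqref{eq:err} with
$r=2/(1+\eps)$, and put
\begin{equation}\label{eq:scaling}
(a_k,u_k)=\frac{1-\eps}{\sigma}\,\lambda^{-k}(\tilde a_k,\tilde u_k),\qquad
(b_k,p_k)=\lambda^{-k}(\tilde b_k,\tilde p_k).
\end{equation}
Then, with the step $h$ of \eqref{eq:scaled-par},
\begin{align}
(\partial+1)a+(\partial+\Theta)u&=Qb,\label{eq:red}\\
(\partial+1)b+(\partial+\Theta)p
&=Q^T\bigl[(2\partial+1)a+(2\partial+\Theta-H)u\bigr].\label{eq:black}
\end{align}
\end{lemma}

\begin{proof}
We have $s(\lambda^kv_k)=\lambda^k\bigl((1-\eps)\dot v_k-\eps v_k\bigr)$. Thus
$s+1$ and $s+\theta$ become $(1-\eps)(\partial+1)$ and
$(1-\eps)(\partial+\Theta)$. Likewise, $1+rs$ and $rs$ become
$\frac{1-\eps}{1+\eps}(2\partial+1)$ and
$\frac{1-\eps}{1+\eps}(2\partial+\Theta-H)$. Substitute these in \eqref{eq:err}
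and use $\sigma^2=(1-\eps)(1+\eps)$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\theta>1$, $r=2/(1+\eps)$ and
\begin{equation}\label{eq:local-range}
0<\omega\le\min\Bigl\{\frac{\theta-1}{\theta-\eps^2},\
\frac{2}{\theta+\eps}\Bigr\}.
\end{equation}
Then $\rho_{\max}=1-\omega\eps$. Consequently, for fixed $\theta>1$ and
$\eps\to0$,
\[
\sup_{\phi_1,\phi_2}g=\min\Bigl\{1-\frac1\theta,\ \frac2\theta\Bigr\}\,\eps
+O(\eps^2).
\]
\end{theorem}

\begin{proof}
The root $-\eps$ of $P_1$ shows that $\rho_{\max}\ge\lambda$. The two bounds in
\eqref{eq:local-range} are equivalent to $h\le\chi$ and $h\Theta\le2$.

Suppose that $T_Sx=\Lambda x$ with $x\ne0$ and $|\Lambda|>\lambda$. Write
$\Lambda=\lambda(1+h/t)$. Then $|t+h|>|t|$, that is,
$\operatorname{Re}t>-h/2$. After complex conjugation we may assume that
$\operatorname{Im}t\ge0$. Since $h/2\le1/\Theta<1$, the numbers $t+1$ and
$t+1/\Theta$ have positive real parts. Their arguments $\varphi_1$ and
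$\varphi_2$ satisfy $0\le\varphi_1\le\varphi_2<\pi/2$.

Apply Lemma~\ref{lem:scale} to the sequences $\Lambda^kSx$ and
$\Lambda^k(I-S)x$. We obtain vectors $a,u,b,p$, not all zero, that satisfy
\eqref{eq:red}--\eqref{eq:black} with $\partial$ replaced by $1/t$. The vectors
$a$ and $u$ have disjoint supports, and so do $b$ and $p$. If $S_1$ is the red
block of $S$, then \eqref{eq:red} gives
\[
a=\frac{t}{t+1}\,S_1Qb,\qquad u=\frac{t}{\Theta t+1}\,(I-S_1)Qb.
\]
If $b=0$, then $a=u=0$, and $p=0$ by \eqref{eq:black}. Hence we may take
$\|b\|=1$. Put $j_1=\|S_1Qb\|^2$, $j_2=\|(I-S_1)Qb\|^2$ and $j_0=1-j_1-j_2\ge0$.
Multiplying \eqref{eq:black} by $t\,\bar b^{\,T}$ gives
\[
t+1=j_1\frac{t(t+2)}{t+1}+j_2\frac{t\,(2+(\Theta-H)t)}{\Theta t+1}.
\]
Since $j_0+j_1+j_2=1$, this can be written as
\begin{equation}\label{eq:convex}
j_0\,(t+1)+j_1\,\frac1{t+1}+j_2\,\frac{Ht^2+(\Theta-1)t+1}{\Theta t+1}=0.
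\end{equation}

The roots of the quadratic in \eqref{eq:convex} have real part at most $-h/2$.
Indeed, nonreal roots have real part $-\chi/2$, and real roots are smaller than
$-1/(\Theta-1)$. So the value of the quadratic at $t$ is nonzero and has an
argument $\psi\in[0,\pi)$. The three nonzero numbers multiplying $j_0,j_1,j_2$
have the arguments $\varphi_1$, $-\varphi_1$ and $\psi-\varphi_2$. Any two of
these real numbers differ by less than $\pi$. Hence the three complex numbers
lie in an open half-plane whose boundary passes through the origin. This
contradicts \eqref{eq:convex}, and so $\rho_{\max}=\lambda$.

The last assertion follows by taking the largest $\omega$ in
\eqref{eq:local-range} and comparing with Theorem~\ref{thm:limit}.
\end{proof}

The optimum over all three parameters can be determined exactly.

\begin{theorem}\label{thm:opt}
Let $\eps\le1/4$ and
$\theta_*=\frac12\bigl(3-\eps+\sqrt{(1-\eps)(9+7\eps)}\,\bigr)$. Then
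\[
\min_{\theta,\phi_1,\phi_2}\rho_{\max}=\frac{\theta_*-\eps}{\theta_*+\eps}
=1-\frac23\,\eps+O(\eps^2),
\]
and the minimum is attained only at
\[
\theta=\theta_*,\qquad \phi_1=-(1-\eps)d,\qquad
\phi_2=\frac{2(\theta_*+\eps)}{1+\eps}-1.
\]
\end{theorem}

\begin{proof}
The number $\theta_*$ lies in $(2,3)$ and solves
$(\theta-1)(\theta+\eps)=2(\theta-\eps^2)$. So for $\theta=\theta_*$, both
bounds in \eqref{eq:local-range} equal $\omega_*=2/(\theta_*+\eps)$. By
\eqref{eq:param}, the stated shifts correspond to $\omega=\omega_*$ and
$r=2/(1+\eps)$. By Theorem~\ref{thm:local}, their gap is $g_*=\omega_*\eps$.
Note that $g_*>\eps/2\ge2\eps^2$.

Now take any parameters with $g\ge g_*$, and let $\eta=g/\omega$.
Theorem~\ref{thm:limit} gives $1<\theta\le\theta_*$. Since $\theta>\eta^2$,
inequality \eqref{eq:nec2} remains true with $g_*$ in place of $g$. It then
reads
\[
\Psi(\theta,\eta):=(\theta-1)(\eta-g_*)-(g_*-\eps^2)-(1-g_*)\eta^2\ge0.
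\]
This forces $\eta>g_*$, so $\Psi(\cdot,\eta)$ is strictly increasing. The
function $\Psi(\theta_*,\cdot)$ is strictly increasing on $[0,\eps]$, because
$\theta_*-1>2\eps$. Therefore
\[
0\le\Psi(\theta,\eta)\le\Psi(\theta_*,\eta)\le\Psi(\theta_*,\eps)
=(\theta_*-1)\eps-g_*(\theta_*-\eps^2)=0.
\]
It follows that $\theta=\theta_*$ and $\eta=\eps$. By \eqref{eq:nec1}, $g=g_*$,
and so $\omega=\omega_*$. Finally, the roots of $P_1$ have real part at most
$-\eps$ and product $\eps^2$. Both are thus equal to $-\eps$, which gives
$r=2/(1+\eps)$.
\end{proof}

Theorems~\ref{thm:local} and~\ref{thm:opt} describe the iteration only after the
signs of the iterates have settled. We now turn to the main result, which allows
arbitrary sign changes and degenerate solutions. Its proof pairs the
complementarity relations at different time steps through a moving average.
This device comes from the multiplier method of Zames and Falb \cite{ZamesFalb},
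which was applied to optimization algorithms in \cite{LRP}.

\begin{theorem}\label{thm:global}
Let $\theta>1$ and
\begin{equation}\label{eq:global-range}
0<\omega\le\min\Bigl\{\frac{\theta-1}{3\theta},\ \frac1\theta\Bigr\}.
\end{equation}
There is a constant $C$, depending only on $\theta$ and $\omega$, with the
following property. Let $A$ be a red--black matrix with $\eps\le1/2$, and take
\[
\phi_1=\Bigl(\frac2\omega-1-\theta\Bigr)d,\qquad
\phi_2=\frac{4}{\omega(1+\eps)}-1.
\]
Then, for every $q$, every $x^{(0)}$ and every $k\ge0$,
\begin{equation}\label{eq:global}
\|z^{(k)}-z^*\|\le\|x^{(k)}-x^*\|
\le C\,(1+k)\,(1-\omega\eps)^{k/2}\,\|x^{(0)}-x^*\|.
\end{equation}
Moreover,
\begin{equation}\label{eq:asymp}
\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le1-\omega\eps,
\end{equation}
with equality for some $q$ and $x^{(0)}$.
\end{theorem}

\begin{proof}
Here $r=2/(1+\eps)$. Let $a,u,b,p$ be the scaled errors of
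Lemma~\ref{lem:scale}.

\medskip\noindent\emph{Step 1: Parameters and auxiliary sequences.}
Condition \eqref{eq:global-range} implies $\omega\le1/4$ and
\begin{equation}\label{eq:ineqs}
h\Theta\le1,\qquad 3h\le\chi\le1-\frac1\Theta\le1-h,\qquad hH\le\frac43.
\end{equation}
Indeed, $h\Theta=(\omega\theta-\omega\eps)/(1-\omega\eps)\le1$ and
$hH=(\omega\theta+\omega\eps)/(1-\omega\eps)\le9/7$. The bound
$\chi\le1-1/\Theta$ holds because $H\ge\Theta$. Finally,
$\omega\theta\le\theta-1$ gives $(1-\eps)(\theta+\eps)\le\theta\lambda$, so that
$3h\le3\omega\theta/(\theta+\eps)\le\chi$. Define
\[
\alpha=\chi-h,\qquad c=1-h\Theta,\qquad \kappa=\frac\Theta2-hH.
\]
By \eqref{eq:ineqs} and $H\chi=\Theta-1$, we have $2h\le\alpha\le1-2h$,
$0\le c\le1-h$ and $\kappa\ge\Theta/6$.

Define a sequence $y$ by $y_0=0$ and $y+\dot y=b$, and put
\[
\xi=Qy,\qquad \nu=\frac{\xi-a-u}{\Theta-1},\qquad v=\dot\nu,\qquad
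f=y+\alpha\dot y=(1-\alpha)y+\alpha b.
\]
Equation \eqref{eq:red} says that $(\partial+1)\nu=u$. Thus
\begin{equation}\label{eq:au}
u=\nu+v,\qquad a=\xi-(\Theta-1)\nu-u=\xi-(\partial+\Theta)\nu.
\end{equation}
Let $R=I-Q^TQ$, which is positive semidefinite. Insert \eqref{eq:au} and
$b=(\partial+1)y$ in \eqref{eq:black}, and use
\[
(2\partial+1)(\partial+\Theta)-(2\partial+\Theta-H)(\partial+1)
=H\bigl(1+(1+\chi)\partial\bigr).
\]
The result is
\[
R(b+\dot b)+Q^T\bigl[\ddot\xi+H(\nu+(1+\chi)v)\bigr]+\dot p+\Theta p=0.
\]
Taking the inner product with $\dot f$ gives
\begin{equation}\label{eq:sum}
J_1+J_2+J_3=0,
\end{equation}
where
\begin{align*}
J_1&=\ip{\dot f}{b+\dot b}_R,\\
J_2&=\ip{\dot\xi+\alpha\ddot\xi}{\ddot\xi+H(\nu+(1+\chi)v)}-H\ip{u'}{\dot a},\\
J_3&=H\ip{u'}{\dot a}+\ip{\dot f}{\dot p+\Theta p}.
\end{align*}

\medskip\noindent\emph{Step 2: The term $J_1$.}
Put $V=\frac12\bigl[\alpha\|b\|_R^2+(1-\alpha)(\|y\|_R^2+\|\dot y\|_R^2)\bigr]$.
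We have
\[
J_1=\alpha\ip{\dot b}{b+\dot b}_R+(1-\alpha)\ip{\dot y}{y+2\dot y+\ddot y}_R,
\]
so Lemma~\ref{lem:rules} gives
\[
J_1-\partial V=\alpha\bigl(1-\tfrac h2\bigr)\|\dot b\|_R^2
+(1-\alpha)\Bigl[\bigl(2-\tfrac h2\bigr)\|\dot y\|_R^2
-\tfrac h2\|\ddot y\|_R^2\Bigr].
\]
Now $\|\ddot y\|_R^2=\|\dot b-\dot y\|_R^2\le2\|\dot b\|_R^2+2\|\dot y\|_R^2$
and $\alpha\ge h$. Hence
\begin{equation}\label{eq:J1}
J_1\ge\partial V.
\end{equation}

\medskip\noindent\emph{Step 3: The term $J_2$.}
By \eqref{eq:au}, $\dot a=\dot\xi-\dot u-(\Theta-1)v$. Therefore
\[
J_2=\tfrac12\partial\|\dot\xi\|^2+\bigl(\alpha-\tfrac h2\bigr)\|\ddot\xi\|^2
+HX+HY,
\]
where
\[
X=\ip{\dot\xi+\alpha\ddot\xi}{\nu+(1+\chi)v}-\ip{\dot\xi}{u'},\qquad
Y=\ip{u'}{\dot u+(\Theta-1)v}.
\]
Let $\zeta=\alpha\nu-hv$. Since $u'=\nu+hv+v'$, we have
$\nu+(1+\chi)v-u'=(1+\alpha)v-v'=\dot\zeta$. Also
$\zeta'=\alpha\nu+\alpha hv-hv'$. The product rule gives
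\[
X=\partial\ip{\dot\xi}{\zeta}+\ip{\ddot\xi}{\alpha(1+\alpha)v+hv'}.
\]
Next, use Lemma~\ref{lem:rules} with $u'=\nu'+v'$ and $h\dot u=v'-(1-h)v$. This
yields
\begin{align*}
Y-\tfrac12\partial\bigl(\|u\|^2+(\Theta-1)\|\nu\|^2\bigr)
&=\tfrac1{2h}\|v'-(1-h)v\|^2
 +(\Theta-1)\bigl(\tfrac h2\|v\|^2+\ip{v}{v'}\bigr)\\
&=\tfrac c{2h}\|v'-v\|^2+\tfrac\Theta2\|v'\|^2
 +\bigl(\tfrac\Theta2-1+\tfrac{h\Theta}2\bigr)\|v\|^2\\
&\ge H\bigl(\alpha\|v\|^2+h\|v'\|^2\bigr)+h\kappa\,\partial\|v\|^2.
\end{align*}
The last line uses $c\ge0$, $\Theta/2=hH+\kappa$ and
$\Theta/2-1=H\alpha-\kappa$. Define
\[
\Sigma=\|u\|^2+(\Theta-1)\|\nu\|^2+2h\kappa\|v\|^2,\qquad
W=\tfrac12\|\dot\xi\|^2+H\ip{\dot\xi}{\zeta}+\tfrac H2\,\Sigma.
\]
Collecting the terms and completing squares, we obtain
\[
J_2-\partial W\ge\alpha\Bigl\|Hv+\frac{1+\alpha}2\ddot\xi\Bigr\|^2
+h\Bigl\|Hv'+\frac12\ddot\xi\Bigr\|^2
+\frac{\alpha(1-\alpha)(3+\alpha)-3h}{4}\,\|\ddot\xi\|^2.
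\]
Both $\alpha$ and $1-\alpha$ are at least $2h$, and one of them is at least
$1/2$. So $\alpha(1-\alpha)\ge h$, and
\begin{equation}\label{eq:J2}
J_2\ge\partial W.
\end{equation}

We also need $W$ to be positive definite. Write
$\zeta=(\chi-\frac h2)\nu-\frac h2u-\frac h2v$. The Cauchy--Schwarz inequality
and \eqref{eq:ineqs} give
\[
H\|\zeta\|^2
\le\Bigl[\frac{(\chi-h/2)^2}{\chi}+\frac{Hh^2}{4}+\frac{Hh}{8\kappa}\Bigr]\Sigma
\le\Bigl[\chi-\frac{11h}{12}+\frac h3+\frac1\Theta\Bigr]\Sigma
\le\Bigl(1-\frac h4\Bigr)^2\Sigma.
\]
Thus $H|\ip{\dot\xi}{\zeta}|\le\frac12(1-\frac h4)(\|\dot\xi\|^2+H\Sigma)$, and
\begin{equation}\label{eq:Wpos}
\tfrac h8\bigl(\|\dot\xi\|^2+H\Sigma\bigr)\le W\le\|\dot\xi\|^2+H\Sigma.
\end{equation}

\medskip\noindent\emph{Step 4: The term $J_3$.}
This is the step that uses complementarity. Apply the scaling
\eqref{eq:scaling} separately to $x_\pm^{(k)}$ and to $x^*_\pm$, and mark the
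results by a hat and a star. Thus $a=\hat a-a^*$, and similarly for $u,b,p$. We
have
\[
\hat a,\hat b,a^*,b^*\ge0,\qquad \hat u,\hat p,u^*,p^*\le0,\qquad
\ip{\hat a}{\hat u}=\ip{\hat b}{\hat p}=\ip{a^*}{u^*}=\ip{b^*}{p^*}=0.
\]
The starred sequences are geometric with ratio $1/\lambda$. On them, $\partial$
acts as multiplication by $\delta=\eps/(1-\eps)$. Put $y^*=b^*/(1+\delta)$ and
$\hat y=y+y^*$. Then $\hat y_0=y_0^*$ and $\hat y'=(1-h)\hat y+h\hat b$, so
$\hat y\ge0$. The sequences $\hat f=(1-\alpha)\hat y+\alpha\hat b$ and
$f^*=(1-\alpha)y^*+\alpha b^*$ are nonnegative, and $f=\hat f-f^*$. Hence the
following four quantities are nonnegative:
\begin{align*}
Z&=-(1-\alpha)\ip{\hat p}{\hat y},& G_1&=-H\ip{u^*}{\hat a},\\
G_2&=-\lambda\delta\ip{\hat p}{f^*},&
G_3&=-\lambda(\delta+\Theta)\ip{p^*}{\hat f}.
\end{align*}

For the red part of $J_3$, we have
\[
h\ip{u'}{\dot a}=\ip{\hat u'}{\hat a'-\hat a}-h\delta\ip{\hat u'}{a^*}
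-\ip{(u^*)'}{\hat a'-\hat a}.
\]
The first two terms on the right are nonnegative, so
$hH\ip{u'}{\dot a}\ge G_1'-G_1/\lambda$.

For the black part, $h(\partial+\Theta)\hat p=\hat p'-c\hat p$, and therefore
\begin{equation}\label{eq:blackpart}
h\ip{\dot f}{\dot p+\Theta p}=\ip{\partial\hat f}{\hat p'-c\hat p}
-\delta\ip{f^*}{\hat p'-c\hat p}-(\delta+\Theta)\ip{\hat f'-\hat f}{p^*}.
\end{equation}
The second and third terms on the right equal $G_2'-cG_2/\lambda$ and
$G_3'-G_3/\lambda$. For the first term, we write $\partial\hat f$ in two ways:
\[
\partial\hat f=(1-\alpha)(\hat b-\hat y)+\frac\alpha h(\hat b'-\hat b)
=\frac\alpha h\,\hat b'-\Bigl(\frac\alpha h-\frac{1-\alpha}{1-h}\Bigr)\hat b
-\frac{1-\alpha}{1-h}\,\hat y'.
\]
The first form gives $\ip{\partial\hat f}{\hat p}\le Z$. Since $\alpha\ge h$,
the second gives $\ip{\partial\hat f}{\hat p'}\ge Z'$. With $G=G_1+G_2+G_3$ and
$0\le c\le1$, we conclude that
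\begin{equation}\label{eq:J3}
hJ_3\ge Z'-Z+G'-G/\lambda.
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
Let $E=V+W+Z\ge0$. By \eqref{eq:sum}, \eqref{eq:J1}, \eqref{eq:J2} and
\eqref{eq:J3},
\begin{equation}\label{eq:lyap}
E_{k+1}+G_{k+1}\le E_k+G_k/\lambda,\qquad k\ge0.
\end{equation}
Since $\eps\le1/2$, we have $\omega/2\le h\le\omega$,
$\theta\le\Theta\le H\le2\theta+1$, $\delta\le1$ and
$1/\sqrt3\le(1-\eps)/\sigma\le1$. So the constants $C$ below, which may change
from line to line, depend only on $\theta$ and $\omega$.

Put $e_k=\|x^{(k)}-x^*\|$. At $k=0$ we have $y_0=0$, $\dot y_0=b_0$,
$\nu_0=-(a_0+u_0)/(\Theta-1)$ and $v_0=u_0-\nu_0$. Hence $V_0+W_0\le Ce_0^2$.
Because $\hat y_0=y_0^*$, the value of $Z+G$ at $k=0$ is at most
$C\sum_i|x_i^{(0)}x_i^*|$. Here the sum runs over those $i$ for which
$x_i^{(0)}$ and $x_i^*$ have opposite signs, so it is at most $e_0^2$. By
\eqref{eq:lyap},
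\begin{equation}\label{eq:Ebound}
E_k\le\lambda^{-k}(E_0+G_0)\le C\lambda^{-k}e_0^2.
\end{equation}

Let $\bar E_k=\max_{j\le k}E_j$. From
$\|\dot y\|^2=\|\dot y\|_R^2+\|\dot\xi\|^2$, the definition of $V$ and
\eqref{eq:Wpos}, we get
\[
\|\dot y_k\|+\|u_k\|+\|\nu_k\|\le CE_k^{1/2}.
\]
Summing the increments of $y$ gives $\|y_k\|\le Ck\bar E_k^{1/2}$. By
\eqref{eq:au} and $b=y+\dot y$, the norms of $a_k$, $u_k$ and $b_k$ are at most
$C(1+k)\bar E_k^{1/2}$. By \eqref{eq:black}, the same bound holds for
$p_k-cp_{k-1}$. Since $0\le c\le1-h$, it follows that
$\|p_k\|\le\|p_0\|+C(1+k)\bar E_k^{1/2}$. Undoing the scaling, we obtain
\begin{equation}\label{eq:ek}
e_k\le C(1+k)\,\lambda^k\bigl(e_0+\bar E_k^{1/2}\bigr).
\end{equation}
Together with \eqref{eq:Ebound} and the nonexpansiveness of $x\mapsto x_+$, this
proves \eqref{eq:global}.

In particular, $x^{(k)}\to x^*$. So from some index $k_0$ on, no component of
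$x^{(k)}$ has the sign opposite to that of $x^*$. Repeat the whole argument with
$x^{(k_0)}$ as the initial vector. Now
$\ip{u^*}{\hat a}=\ip{\hat p}{b^*}=\ip{p^*}{\hat b}=0$ at all steps. The
recursion for $\hat y$ then gives $\ip{p^*}{\hat y}=0$, and so $G$ vanishes
identically. By \eqref{eq:lyap}, $E$ is nonincreasing, and \eqref{eq:ek} yields
\eqref{eq:asymp}. Equality occurs for some data because $\rho_{\max}=\lambda$ by
Theorem~\ref{thm:local}.
\end{proof}

\begin{remark}\label{rem:count}
Method~\ref{meth:acc} is the case $\theta=4$, $\omega=1/4$. It reduces the error
by a factor $\mathrm{tol}<1$ within
$O\bigl(\sqrt{\cond(A)}\,\log(\cond(A)/\mathrm{tol})\bigr)$ steps, with an
absolute implied constant. As $\eps\to0$, its gap is $3/8$ of the optimal gap of
Theorem~\ref{thm:opt}.
\end{remark}

\begin{remark}\label{rem:over}
The proofs of the inequalities \eqref{eq:global} and \eqref{eq:asymp} use only
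$\|Q\|\le1$. Thus $\sigma$ need not be known exactly. It may be replaced by any
upper bound for $\|K\|$ in $[\sqrt3/2,1)$, with $\eps$ defined from that bound.
A nonconstant diagonal is handled by passing to $D^{-1/2}AD^{-1/2}$.
\end{remark}

The classical embedding of a system in a two-cyclic one \cite{Varga} removes the
structural assumption, at the price of doubling the dimension.

\begin{corollary}\label{cor:spd}
Let $A$ be any symmetric matrix with spectrum in $[\ell_1,\ell_2]$, where
$\ell_2\ge14\ell_1>0$. Put $d=(\ell_1+\ell_2)/2$, $K=I-A/d$ and
$\eps=\sqrt{\ell_1\ell_2}/d$. Apply Method~\ref{meth:acc} to the matrix
$d\left(\begin{smallmatrix}I&-K\\-K&I\end{smallmatrix}\right)$ and the vector
$(q,q)$. Then both blocks of $z^{(k)}$ converge to the solution of $\LCP(q,A)$,
and \eqref{eq:global} and \eqref{eq:asymp} hold with $\omega=1/4$.
\end{corollary}

\begin{proof}
We have $\|K\|\le(\ell_2-\ell_1)/(\ell_2+\ell_1)=\sqrt{1-\eps^2}$ and
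$\eps\le1/2$. The doubled matrix maps $(z,z)$ to $(Az,Az)$, so $(z^*,z^*)$ is
the solution of the doubled problem. Apply Theorem~\ref{thm:global} and
Remark~\ref{rem:over}.
\end{proof}

The usual convergence proofs bound the Lipschitz constant of one step. Our last
result shows that such a bound cannot give the accelerated rate, even if the
shift matrices are arbitrary and dense.

\begin{theorem}\label{thm:norm}
Let $\theta>0$, and let $A=M-N$ be any splitting, shifted or not, for which
$B=M+\theta D$ is nonsingular. Put
$\Phi(x)=B^{-1}\bigl(Nx+(\theta D-A)|x|-2q\bigr)$. If $\Phi$ has Lipschitz
constant $\ell$ in some norm on $\mathbb{R}^n$, then
\[
\ell\ge1-\frac{2(1-\sigma)}{\theta}\ge1-\frac{2\eps^2}{\theta}.
\]
The same bound holds for $\rho(T)$ whenever $T\ge0$ and
$|\Phi(x)-\Phi(y)|\le T|x-y|$ for all $x,y$.
\end{theorem}

\begin{proof}
We may assume that $\ell<1$. On the positive and the negative orthant, $\Phi$ is
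affine with linear parts $I-2B^{-1}A$ and $I-2\theta dB^{-1}$. Both have induced
norm at most $\ell$. So $(2B^{-1}A)^{-1}$ has norm at most $1/(1-\ell)$, and
$2\theta dB^{-1}$ has norm at most $1+\ell$. Their product is $\theta dA^{-1}$,
and therefore
\[
\frac{\theta}{1-\sigma}=\rho(\theta dA^{-1})\le\frac{1+\ell}{1-\ell}
\le\frac{2}{1-\ell}.
\]
This proves the first assertion. For the second, let $\ell>\rho(T)$ and
$v=(\ell I-T)^{-1}(1,\dots,1)^T>0$. Then $Tv\le\ell v$, so $\Phi$ has Lipschitz
constant $\ell$ in the norm $\max_i|x_i|/v_i$.
\end{proof}

\begin{remark}
The matrix in the convergence criterion of \cite[Theorem~4.1]{SKD} is a majorant
$T$ of this kind. There is thus no conflict with \cite{CHK}, where $\Omega=D$
and the Gauss--Seidel splitting are optimal for the majorant. The actual
convergence factor is minimized elsewhere, and its gap is of a larger order.
\end{remark}

\section{Analysis of a Test Problem}\label{sec5}

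Examples~5.1 and~5.4 of \cite{SKD} use $A=\widehat A+\mu I$, where $\widehat A$
is the five-point Laplacian on an $m\times m$ grid. When the grid points are
renumbered in checkerboard fashion, $A$ is a red--black matrix with
\[
d=4+\mu,\qquad \sigma=\frac{4}{4+\mu}\cos\frac{\pi}{m+1}.
\]
The experiments in \cite{SKD} have $\mu=4$ or $\mu=6$, so that $\cond(A)<3$.
Those problems lie outside the ill-conditioned range considered here.

The discrete obstacle problem has $\mu=0$ and $\eps=\sin(\pi/(m+1))$.
Table~\ref{tab:counts} lists $\ln10/(-\ln\rho_{\max})$, the asymptotic number of
steps per decimal digit for the worst right-hand side. The entries are values of
the formulas in Section~\ref{sec4}, rounded to three digits. They are not
measured iteration counts.

\begin{table}[ht]
\centering
\caption{Worst-case steps per decimal digit for $\mu=0$}\label{tab:counts}
\smallskip
\begin{tabular}{llrrr}
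\toprule
Parameters & Source & $m=100$ & $m=400$ & $m=1000$\\
\midrule
$\theta=1$, any shifts (lower bound) & Theorem~\ref{thm:limit}
 & 2380 & 37500 & 234000\\
Method~\ref{meth:acc}, any initial vector & Theorem~\ref{thm:global}
 & 295 & 1170 & 2930\\
Optimal triple, local convergence & Theorem~\ref{thm:opt}
 & 110 & 440 & 1100\\
\bottomrule
\end{tabular}
\end{table}

All three rows refer to the same iteration \eqref{eq:rsmgs}, so the cost of a
step is the same. The first row grows like $m^2$, and the other two grow like
$m$. The first row is a worst case over $q$, and a pair tuned to one particular
$q$ can be faster on that problem. The proof of Theorem~\ref{thm:limit} shows
why such tuning does not transfer. For $\theta=1$, a pair that is much faster
than Gauss--Seidel when $z^*>0$ must be slow or unstable for some solution
supported on a single colour.

\section{Conclusions and Future Work}\label{sec6}

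For symmetric positive definite matrices in red--black order, a fixed shift pair
gives RSMGS a square-root speed-up for all right-hand sides if and only if the
multiplier $\theta$ in $\Omega=\theta D$ exceeds one. In that case the speed-up
holds globally with explicit shifts, although no one-step contraction estimate
can show it. The minimax parameters for local convergence have been found in
closed form, and $(\theta,\phi_1,\phi_2)$ tends to $(3,-d,5)$ as the condition
number grows. For this class, this answers a worst-case form of the parameter
question left open in \cite{SKD}.

Two questions remain. Global convergence has been proved in the range
\eqref{eq:global-range}, which is smaller than the local range
\eqref{eq:local-range}. In particular, we do not know whether the optimal triple
converges from every initial vector. The proofs also rely on the red--black
order, and the corresponding problem for the lexicographic order is not settled
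here.

\end{document}
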